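\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dK}{\mathsf{d}_{\mathsf{K}}}
\newcommand{\gtv}{\delta_{\mathsf{TV}}^{(\sigma)}}
\newcommand{\gchi}{\chi^2_{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Central Limit Theorem for Smooth Total Variation\\ in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
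\maketitle

\begin{abstract}
Let $P_n$ be the empirical measure of $n$ independent observations from a distribution $P$ on $\R^d$. Goldfeld and Kato showed that, for fixed $d$, the Gaussian-smoothed total variation (TV) distance between $P_n$ and $P$ has a non-normal limit law that depends on $P$. We determine the limit when the dimension grows, and find that it is universal. For every isotropic log-concave $P$, the standardized smooth TV distance is within $e^{-cd}$ of $\cN(0,1)$ in Kolmogorov distance. This holds uniformly over all $n\ge e^{I-cd}$, where $I$ is the mutual information between an observation and its noisy version. Since the distance falls from $1$ to $0$ as $n$ passes $e^{I}$, the result covers the transition and every larger sample size. Without log-concavity, the same bound holds for $n\ge e^{Cd}$ under only a density bound and a tail condition. No independence between coordinates is assumed. The smooth $\chi^2$-divergence behaves differently: already for Gaussian $P$, it has non-normal stable limits at sample sizes exponentially larger than those needed for consistency.
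\end{abstract}

\section{Introduction}

Gaussian smoothing makes it possible to compare a sample with its population through the total variation (TV) distance or the $\chi^2$-divergence. Let $P_n$ be the empirical measure of $n$ independent and identically distributed (i.i.d.) observations from a law $P$ on $\R^d$, and let $\cN_\sigma:=\cN(0,\sigma^2\mathrm{I}_d)$. The smooth divergences
\[
\gtv(P_n,P):=\delta_{\mathsf{TV}}(P_n*\cN_\sigma,P*\cN_\sigma),\qquad \gchi(P_n\|P):=\chi^2(P_n*\cN_\sigma\|P*\cN_\sigma)
\]
converge at parametric rates under tail conditions \cite{GGNP}, and have been proposed as tools for high-dimensional inference. Goldfeld and Kato \cite{GK} found their limit laws. In particular,
\begin{equation}\label{eq:GK}
\sqrt n\,\gtv(P_n,P)\stackrel{d}{\to}\frac12\int_{\R^d}\big|B_P^{(\sigma)}(y)\big|\dd y,
\end{equation}
where $B_P^{(\sigma)}$ is a centered Gaussian process whose covariance depends on $P$.

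The convergence \eqref{eq:GK} is valid in each dimension, but it keeps $d$ fixed as $n\to\infty$. It does not describe the statistic when $d$ is large and $n$ is only as large as the problem requires. That sample size is $e^{I}$, where $I=I(X;X+\sigma Z)$ for independent $X\sim P$ and $Z\sim\cN(0,\mathrm{I}_d)$ (see Proposition \ref{prop:threshold}). At this scale the smoothed empirical density at a point may be dominated by a few observations, and one cannot approximate it by a Gaussian process. Our objective is to find the distribution of $\gtv(P_n,P)$ in high dimension, at this sample size and at all larger ones.

The answer is the normal law. For log-concave $P$ we prove a Berry--Esseen bound that is exponentially small in $d$ and uniform over $n\ge e^{I-cd}$. For general $P$ with a density bound and a tail condition, we prove it for $n\ge e^{Cd}$. The proof studies the kernel that describes the interaction of two observations. The variance of the statistic is bounded below through the Hilbert--Schmidt norm of this kernel, and its distance from normality is bounded above through an operator norm. The main step shows that the first norm is exponentially larger than the second. We bound their ratio by a mutual information, and bound that by a rate--distortion argument. A second step removes the singularity of the absolute value by averaging over space. We also show that $\gchi(P_n\|P)$ has no such universality.

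The closest results are those of \cite{GK} and their extension to other $f$-divergences and to two samples in \cite{SGK}, all for fixed $d$. Hore and Barber \cite{HB} give finite-sample confidence bounds for smooth TV through concentration inequalities. For product $P$, the statistic is the soft-covering error of a random codebook \cite{HV}. Its mean \cite{YC,Yassaee} and its concentration \cite{Cuff} have been studied, but we know of no limit law for it in that literature. Asymptotic normality of $L^1$ norms of kernel density estimators is known in fixed dimension with vanishing bandwidth \cite{Horvath,GMZ}. There it comes from the near independence of distant regions, which is unavailable here because the noise is as wide as the data. Biroli and M\'ezard \cite{BM} study a kernel estimator at a single point when $\log n\asymp d$. They find stable fluctuations, as for sums of random exponentials \cite{BBM}, and the same mechanism underlies our $\chi^2$ result. The idea of deducing normality from a small operator norm is present in the work of Hall on degenerate $U$-statistics \cite{Hall} and in Chatterjee's second-order Poincar\'e inequalities \cite{Chatterjee}.

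For inference, the result means that the null distribution of smooth TV in high dimension depends on $P$ only through two numbers, its mean and variance. We do not give these in closed form, and the exponent $c$ that our proof yields is very small. We also leave open whether log-concavity is needed for sample sizes between $e^{I}$ and $e^{Cd}$.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $|B|$ for the Lebesgue measure of a set $B$, $\varphi_\sigma$ for the density of $\cN_\sigma$, and $\Phi$ for the standard normal distribution function. Differential entropy is $\ent$, and logarithms are natural. For a kernel $H(x,x')$, the norms $\|H\|_\op$ and $\|H\|_\HS$ are those of the integral operator on $L^2(P)$. For a random variable $F$ with positive finite variance, set
\[
\dK(F):=\sup_{t\in\R}\Big|\PP\Big(F-\E[F]\le t\sqrt{\Var(F)}\Big)-\Phi(t)\Big|.
\]

\section{Limit Distribution Results}

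Throughout, $X\sim P$, $Y=X+\sigma Z$ and $I=I(X;Y)$.

\subsection{Smooth Total Variation Distance}

\begin{theorem}[Normal limit for $\gtv$]\label{thm:main}
For each $\Lambda\ge1$ there are constants $c,C>0$ with the following property. Let $d\ge C$ and $\sigma>0$, and let $P$ have a density on $\R^d$ bounded by $(\Lambda/\sigma)^d$. Suppose that either
\begin{enumerate}
\item[(a)] $P$ is log-concave, $\E\|X-\E X\|^2\le\Lambda\sigma^2d$, and $n\ge e^{I-cd}$; or
\item[(b)] $\int_{\R^d}\sqrt{P*\varphi_\sigma(y)}\dd y\le\Lambda^d\sigma^{d/2}$ and $n\ge e^{Cd}$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\dK\Big(\gtv(P_n,P)\Big)\le e^{-cd}.
\end{equation}
In addition,
\begin{equation}\label{eq:var}
\max\Big\{\frac{e^{cd}}{n^2},\frac{e^{-Cd}}{n}\Big\}\le\Var\Big(\gtv(P_n,P)\Big)\le\frac1{4n}.
\end{equation}
\end{theorem}

The assumptions on $P$ allow factors exponential in $d$, so they are easy to meet.

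\begin{lemma}[Sufficient conditions]\label{lem:examples}
Every log-concave $P$ with identity covariance satisfies the assumptions on $P$ in case (a), with $\Lambda$ depending only on $\sigma$. Every $P$ with density at most $K^d$ and $\E[e^{\|X\|^2/K}]\le e^{Kd}$ satisfies those in case (b), with $\Lambda$ depending only on $K$ and $\sigma$.
\end{lemma}

For example, case (b) applies to every law on $[-1,1]^d$ with density at most $K^d$. Some assumption that forces $P$ to be high-dimensional is necessary. If $P$ is a fixed nondegenerate law on a line segment, the distribution of the statistic does not depend on $d$, and its limit \eqref{eq:GK} is not normal.

The next proposition shows that case (a) omits only sample sizes at which $P_n*\cN_\sigma$ and $P*\cN_\sigma$ are asymptotically singular. It is the standard soft-covering threshold \cite{HV}, specialized to log-concave laws.

\begin{proposition}[The threshold $e^I$]\label{prop:threshold}
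Let $P$ be log-concave and $s>0$, and put $\eta=12d/s^2+e^{-s/4}$. Then $\E[\gtv(P_n,P)]\ge1-\eta$ if $n\le e^{I-s}$, and $\E[\gtv(P_n,P)]\le\eta$ if $n\ge e^{I+s}$.
\end{proposition}

Because \eqref{eq:main} is uniform in $n$, it also describes the limit variable of \cite{GK}.

\begin{corollary}[The fixed-dimension limit]\label{cor:limit}
If $d\ge C$ and $P$ is as in either case of Theorem \ref{thm:main}, then $\dK\big(\int|B_P^{(\sigma)}(y)|\dd y\big)\le e^{-cd}$.
\end{corollary}

Theorem \ref{thm:main} also gives a pivot for goodness-of-fit testing. Fix $k\ge2$, and let $\bar\delta$ and $\hat s$ be the sample mean and standard deviation of $k$ independent simulated copies of the statistic. By the continuous mapping theorem, $\sqrt{k/(k+1)}\,(\gtv(P_n,P)-\bar\delta)/\hat s$ converges to Student's law with $k-1$ degrees of freedom as $d\to\infty$. Two simulated samples thus suffice to calibrate a test at any fixed level.

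\subsection{Smooth $\chi^2$-Divergence}

For $R>0$, let $u(R)>1$ solve $u-1-\log u=2R$. Let $R_\sigma$ be the unique positive solution of $u(R)=(2+\sigma^2)R$.

\begin{theorem}[Stable limits for $\gchi$]\label{thm:chi}
Let $P=\cN(0,\mathrm{I}_d)$, $0<\sigma^2\le2$ and $n=\lfloor e^{Rd}\rfloor$ with $0<R<R_\sigma$. There are constants $\mu_d$ and $s_d>0$ such that, as $d\to\infty$, $(\gchi(P_n\|P)-\mu_d)/s_d$ converges in distribution to a nondegenerate stable law of index
\[
\alpha=\Big(1+\frac{\sigma^2}{2}\Big)\Big(1-\frac1{u(R)}\Big)<2.
\]
\end{theorem}

For $\sigma=1$ we have $I\approx0.35d$, $\E[\gchi(P_n\|P)]=(2^d-1)/n$ and $R_1\approx3.29$. So smooth TV is asymptotically normal from $n=e^{0.35d}$ onward, whereas smooth $\chi^2$ has a non-normal limit at $n=e^{3d}$, long after its mean has become exponentially small.

\section{Proofs}

Sections \ref{sec:setup}--\ref{sec:end} prove Theorem \ref{thm:main}. The general normal approximation bound that we use is proved in the Appendix.

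\subsection{Setup}\label{sec:setup}

By scaling, take $\sigma=1$. Let $f\le\Lambda^d$ be the density of $P$, and put $\varphi=\varphi_1$, $p=P*\varphi$ and $a_y(x)=\varphi(y-x)\in(0,1]$. We study
\[
F:=2n\gtv(P_n,P)=\int_{\R^d}|S_y|\dd y,\qquad S_y:=\sum_{i=1}^na_y(X_i)-np(y).
\]
Constants $c,C>0$ depend only on $\Lambda$ and may change between occurrences; numbered constants are fixed. The dimension is always assumed large enough.

In case (a), $p$ is log-concave. With $\bar x=\E X$, we have $p((y+\bar x)/2)^2\ge p(y)p(\bar x)$, and $p(\bar x)\ge e^{-Cd}$ by Jensen's inequality. Hence $\int\sqrt p\le2^d/\sqrt{p(\bar x)}\le e^{Cd}$. After enlarging $\Lambda$, we have $\int\sqrt p\le\Lambda^d$ in both cases, and therefore
\begin{equation}\label{eq:ptail}
\PP\big(p(Y)<e^{-sd}\big)\le\Lambda^de^{-sd/2},\qquad s>0.
\end{equation}
Set $A_0=1+2\log\Lambda$, $A=6A_0$ and $\cY=\{y:p(y)\ge e^{-Ad}\}$. This set is compact, and $|\cY|\le e^{Ad}$. Since $a_y\le1$,
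\begin{equation}\label{eq:atail}
\PP\big(a_y(X)>e^{-Ad}/2\big)\ge e^{-Ad}/2,\qquad y\in\cY.
\end{equation}
The bound $\varphi(x+z)\ge\varphi(x)^2e^{-\|z\|^2}$ and Jensen's inequality give $p(y+z)\ge p(y)^2e^{-\|z\|^2}$. Thus $p\ge e^{-3Ad}$ within distance $\sqrt d$ of $\cY$, and
\begin{equation}\label{eq:cover}
\cY\text{ meets at most }\varepsilon^{-d}e^{3Ad}\text{ cubes of a grid of side }\varepsilon\le1.
\end{equation}

Since $\ent(X)\ge-d\log\Lambda$, the entropy power inequality gives $I\ge2c_1d$ in case (a), for some $c_1>0$. It suffices to treat two regimes:
\begin{itemize}
\item the \emph{large regime}, in which $n\ge e^{3Ad}$;
\item the \emph{moderate regime}, in which $P$ is as in (a) and $e^{I-\gamma d}\le n<e^{3Ad}$.
\end{itemize}
The constant $\gamma\in(0,c_1]$ is chosen in Lemma \ref{lem:HS}. Until then $c$ and $C$ do not depend on it, although the required size of $d$ may. Note that $n\ge e^{c_1d}$ in the moderate regime.

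Put $D=e^{\sqrt d}$. For $y\in\cY$, define a local scale $r_y>0$ by
\begin{equation}\label{eq:r}
n\,\E\big[(a_y(X)/r_y)^2\wedge1\big]=D.
\end{equation}
This has a unique solution because $n>D$, and $r_y\le\min\{np(y),\sqrt n\}$.

We smooth the absolute value at this scale. Fix a smooth even function $\omega:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
\begin{equation}\label{eq:psi}
\psi_r(s):=\frac1\pi\int_\R\frac{1-\omega(rt)\cos(ts)}{t^2}\dd t=|s|+\frac1\pi\int_\R\frac{1-\omega(rt)}{t^2}e^{its}\dd t.
\end{equation}
Then $|\psi_r(s)-|s||\le r$ and $\psi_r''(s)=\kappa(s/r)/r$, where $\kappa(s)=\pi^{-1}\int\omega(t)\cos(ts)\dd t$ is a Schwartz function. In particular $|\psi_r'|\le C$. For $b,b'\ge0$, write
\[
\Delta_{b,b'}\psi(s):=\psi(s+b+b')-\psi(s+b)-\psi(s+b')+\psi(s).
\]
The bounds on $\psi_r'$ and $\psi_r''$ give
\begin{equation}\label{eq:second}
|\Delta_{b,b'}\psi_r(s)|\le C\min\{b,b',bb'/r\}\le\frac{Cbb'}{r+b+b'}.
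\end{equation}

Our proxy for $F$ is $\tilde F:=\int_\cY\psi_{r_y}(S_y)\dd y$. Let $S_y'=\sum_{i=3}^na_y(X_i)-np(y)$ and $k_y(b,b')=\E[\Delta_{b,b'}\psi_{r_y}(S_y')]$. The mean interaction of two observations, and a bound on their interaction, are described by
\[
J(x,x'):=n\int_\cY k_y\big(a_y(x),a_y(x')\big)\dd y,\qquad H(x,x'):=\int_\cY\frac{a_y(x)a_y(x')}{r_y+a_y(x)+a_y(x')}\dd y.
\]
By \eqref{eq:second}, $|J|\le CnH$. Also $H(x,x)\le1$, and the integrand of $H$ is a positive semidefinite kernel for each $y$, because $(r+b+b')^{-1}=\int_0^\infty e^{-t(r+b+b')}\dd t$. Our goal is to show that $n\|H\|_\op\le e^{-cd}\|J\|_\HS$.

\subsection{Removing the Singularity}

The next lemma uses only the density bound. The arbitrary phase $\theta$ allows it to control joint characteristic functions as well.

\begin{lemma}[Decay of characteristic functions]\label{lem:osc}
For $t\in\R$, let $\cY_t=\{y\in\cY:r_y\ge e^{-4Ad},\ r_y|t|\ge1\}$. For every measurable $\theta:\R^d\to\R$,
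\[
\int_{\cY_t}\Big|\E\big[e^{i(ta_y(X)+\theta(X))}\big]\Big|^{n-2}\dd y\le\nu:=e^{-d^{5/4}}.
\]
\end{lemma}

\begin{proof}
Write $\Theta_y=ta_y+\theta$. Call $y$ bad if the integrand exceeds $e^{-d^2}$. Fix a grid cube $Q$ of side $d^{-2}$ that contains a point $y_0\in\cY_t$. We bound the volume of the bad points of $Q$.

\textbf{Step 1: A level set.} Let $w(s)=(s/r_{y_0})^2\wedge1$. By \eqref{eq:atail}, $\E[w(a_{y_0}(X))]\ge e^{-3Ad}w(1)/8$. Since $r_{y_0}\ge e^{-4Ad}$, we also have $w(e^{-6Ad})\le e^{-4Ad}w(1)$. Consider the sets $\{e^{-k-1}<a_{y_0}\le e^{-k}\}$ for integers $k\ge0$. Those with $k>6Ad$ or with probability below $e^{-4Ad}$ together carry at most half of $\E[w(a_{y_0}(X))]=D/n$. Hence one of the sets, say $E$, has index $k\le6Ad$ and satisfies
\[
P(E)\ge e^{-4Ad},\qquad nP(E)\tau^2\ge\frac D{Cd},\qquad\text{where }\tau:=1\wedge(|t|e^{-k}).
\]
Here we used $\tau^2\ge w(e^{-k})$. For $x\in E$ and $y\in Q$ we have $\|x-y\|\le C\sqrt d$, and thus $|\log a_y(x)+k|\le2$.

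\textbf{Step 2: Random constraints.} Let $x_0,\dots,x_d$ be i.i.d.\ with law $P(\cdot\,|E)$, and put $\eta=D^{-1/4}$. If $y\in Q$ is bad and $\beta$ is the argument of $\E[e^{i\Theta_y(X)}]$, then $\E[1-\cos(\Theta_y(X)-\beta)]\le d^2/(n-2)$. By Markov's inequality,
\[
\PP\big(\mathrm{dist}(\Theta_y(x_j)-\beta,2\pi\mathbb Z)>\eta\tau\big)\le\frac{Cd^2}{nP(E)\eta^2\tau^2}\le\frac{Cd^3}{\sqrt D}.
\]
Next, $x_j-y$ has density at most $e^{Cd}$ and norm at most $C\sqrt d$. So it lies within distance $s$ of a given subspace of codimension $l$ with probability at most $e^{Cd}(2s)^l$. This is at most $e^{-d}$ for $s=e^{-C'd/l}$ and a suitable $C'$. A determinant is the product of the successive distances of its columns from the span of the preceding ones. Hence for each bad $y\in Q$, with probability at least $1/2$,
\begin{equation}\label{eq:constraints}
\max_{1\le j\le d}\mathrm{dist}\big(\Theta_y(x_j)-\Theta_y(x_0),2\pi\mathbb Z\big)\le2\eta\tau,\qquad|\det(x_1-y,\dots,x_d-y)|\ge d^{-Cd}.
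\end{equation}

\textbf{Step 3: Volume.} Now fix $x_0,\dots,x_d\in E$, and consider the set of $y\in Q$ that satisfy \eqref{eq:constraints}. As $y$ varies, $\Theta_y(x_0)$ modulo $2\pi$ stays in an arc of length $C\tau$. Cover this arc by $C/\eta$ arcs of length $\eta\tau$. Once one of them is chosen, each $\log a_y(x_j)$ is confined to a subset of $[-k-2,-k+2]$ of measure at most $C\eta$. Indeed, $ta_y(x_j)$ is confined to $C(1+|t|e^{-k})$ intervals of length $C\eta\tau$, and the derivative of $u\mapsto te^u$ has magnitude at least $c|t|e^{-k}$ on that range.

The map $y\mapsto(\log a_y(x_j))_{j=1}^d$ has the determinant in \eqref{eq:constraints} as its Jacobian. If this is nonzero somewhere, then $x_1,\dots,x_d$ are affinely independent. Each fiber of the map then lies in the intersection of a line and a sphere, and so has at most two points. By the area formula, the set under consideration has volume at most $d^{Cd}\eta^{d-1}$.

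By Fubini's theorem and Step 2, the bad points of $Q$ have at most twice this volume. Summing over cubes with \eqref{eq:cover}, the integral is at most $d^{Cd}\eta^{d-1}+e^{Ad-d^2}\le\nu$.
\end{proof}

We draw two consequences. The first is
\begin{equation}\label{eq:proxy}
\Var(F-\tilde F)\le Cne^{-5A_0d/2}.
\end{equation}
To prove it, split $F-\tilde F$ into three integrals. Deleting the term $a_y(X_i)$ changes $\int_{\cY^c}|S_y|\dd y$ by at most $\int_{\cY^c}a_y(X_i)\dd y\le1$. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM} and \eqref{eq:ptail}, this integral has variance at most $n\PP(Y\notin\cY)\le ne^{-5A_0d/2}$. The points of $\cY$ with $r_y<e^{-4Ad}$ contribute at most $e^{-3Ad}$ in absolute value. By \eqref{eq:psi}, the remaining integral has second moment at most
\[
\iint_{|t|,|t'|\ge n^{-1/2}}\int_\cY\int_{\cY_t}\Big|\E\big[e^{i(ta_y(X)+t'a_{y'}(X))}\big]\Big|^n\dd y\dd y'\,\frac{\dd t\dd t'}{t^2t'^2}\le4ne^{Ad}\nu,
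\]
where we applied Lemma \ref{lem:osc} with $\theta=t'a_{y'}$. This proves \eqref{eq:proxy}.

The second consequence concerns the moderate regime. Define $k_y^0$ as $k_y$, but with $|\cdot|$ in place of $\psi_{r_y}$. The function $\Delta_{b,b'}|\cdot|$ is nonnegative and nondecreasing in $b$ and $b'$, is supported on $[-b-b',0]$, and has integral $2bb'$. By \eqref{eq:psi}, $|k_y-k_y^0|\le e_y$, where
\[
e_y:=\frac4\pi\int_{|t|\ge1/r_y}\big|\E[e^{ita_y(X)}]\big|^{n-2}\frac{\dd t}{t^2}\quad\text{if }r_y\ge e^{-4Ad},\qquad e_y:=4r_y\quad\text{otherwise}.
\]
The second case can occur only if $n\le2De^{Ad}$, by \eqref{eq:atail} and \eqref{eq:r}. Therefore
\begin{equation}\label{eq:err}
n\int_\cY e_y\dd y\le Cn^{3/2}\nu+8De^{-2Ad}\le\tfrac12.
\end{equation}
In the large regime we put $e_y:=0$.

\subsection{Lower Bounds on the Interaction}

Say that $y\in\cY$ is \emph{$\Gamma$-curved} if
\[
k_y(b,b')+2e_y\ge\frac{(b\wedge r_y)(b'\wedge r_y)}{\Gamma r_y}\qquad\text{for all }b,b'\in[0,1].
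\]
For fixed $y$, abbreviate $a=a_y(X)$ and $r=r_y$, and put
\[
\rho=r/D^2,\qquad N(s)=n\PP(a>s),\qquad m=n\E[a\one_{\{a>\rho\}}],\qquad\ell(t)=\log\PP(\log a>t).
\]
By \eqref{eq:r}, $N(r)\le D$ and $N(\rho)\le D^5$.

In the large regime, $n\E[a^2]\ge e^{Ad}>D^5$. Thus $r^2=n\E[a^2]/D$, $\rho>1$ and $m=0$. We then set $\cA=\cY$.

In the moderate regime, $\ell$ is concave by Pr\'ekopa's theorem, since $\{(x,t):\log a_y(x)>t\}$ is convex. If $m>0$, let $\alpha=-\ell'(\log\rho)\ge0$, where derivatives of $\ell$ are taken from the right. We then set
\[
\cA=\{y\in\cY:m\le r/D\}\cup\{y\in\cY:m>r/D,\ \alpha>1\}.
\]

\begin{lemma}[Curvature]\label{lem:curv}
There is $c_2>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Every $y\in\cA$ is $D^C$-curved and satisfies $r_y\ge\sqrt n\,e^{-Cd}$.
\item[(ii)] Every $y\in\cY\setminus\cA$ satisfies $n\E[(a/r)\wedge1]\le2D^5$.
\item[(iii)] A point $y\in\cY\setminus\cA$ is $\Gamma^C$-curved provided that
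\begin{equation}\label{eq:jump}
r\ge e^{-3Ad},\qquad\alpha\ge1/d,\qquad m\le\Gamma r,\qquad D^4\le\Gamma\le e^{c_2d}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The case $m\le r/D$.} Here $p(y)\le\rho+m/n\le2r/D$. The centered sum of the variables $a_y(X_i)\one_{\{a_y(X_i)\le\rho\}}$, $i\ge3$, differs from $S_y'$ by at most $2m+2p(y)\le Cr/D$ in $L^1$. Its terms are bounded by $\rho$, and its variance is $vr^2$ with $v\le D$. Lindeberg's replacement argument, applied to $\kappa$, gives for $0\le z\le r/2$
\[
\E\Big[\kappa\Big(\frac{S_y'+z}r\Big)\Big]\ge\frac1\pi\int\omega(t)e^{-vt^2/2}\cos(tz/r)\dd t-\frac CD\ge\frac c{\sqrt D}-\frac CD\ge\frac1D.
\]
Hence $k_y(b,b')\ge bb'/(Dr)$ for $b,b'\le r/4$. In the large regime $r\ge4$ and $r^2\ge ne^{-2Ad}/D$, so the lemma is proved.

Assume from now on the moderate regime. Monotonicity of $k_y^0$ and the bound $|k_y-k_y^0|\le e_y$ show that $y$ is $16D$-curved. Moreover $r\ge p(y)\ge e^{-Ad}\ge\sqrt n\,e^{-Cd}$.

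\textbf{Step 2: A dichotomy when $m>r/D$.} By concavity, $N(s)\le N(\rho)(\rho/s)^\alpha$ for all $s>0$. Suppose $\alpha\le1$, and let $\bar N=N(\rho)\vee1$. Since $\log n\le3Ad$,
\[
D\le n\E[(a/r)\wedge1]=\frac1r\int_0^rN(s)\dd s\le\frac1r\int_0^\rho\Big(n\wedge\frac{\bar N\rho}s\Big)\dd s+\bar N\le2\bar N.
\]
This proves (ii), and shows that $N(\rho)\ge1$.

Suppose $\alpha>1$. Then $N(s)\le N(\rho)\rho/s$ for $s\ge\rho$, and \eqref{eq:atail} forces $\rho\ge e^{-2Ad}/4$. Thus
\[
r/D<m=\rho N(\rho)+\int_\rho^1N(s)\dd s\le Cd\,\rho N(\rho)\le D^4r.
\]
Again $N(\rho)\ge1$. Also $r\ge\sqrt n\,e^{-Cd}$, and \eqref{eq:jump} holds with $\Gamma=D^4$. To finish (i) and (iii), it remains to show that $N(\rho)\ge1$ and \eqref{eq:jump} imply that $y$ is $\Gamma^C$-curved.

\textbf{Step 3: The density of $a$.} The set $\{a_y>\rho\}$ is a ball of radius at most $C\sqrt d$, so its volume is at most $e^{Cd}$. Its probability is at least $1/n\ge e^{-3Ad}$. Since $f\le\Lambda^d$, it contains a set $U$ with $|U|\ge e^{-Cd}$ on which $f\ge e^{-Cd}$. Fix $x_0\in U$. For a small constant $c_3>0$, at least half of the volume of $U$ consists of points $x$ with $\|x-x_0\|^2\ge16c_3d$. At the midpoint of $x_0$ and such a point, log-concavity gives $f\ge e^{-Cd}$, and the parallelogram law gives $a_y>\rho e^{2c_3d}$. These midpoints have volume at least $2^{-d-1}|U|$. Hence $\ell(\log\rho+2c_3d)\ge-Cd$.

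As $\ell$ is concave and nonpositive, it follows that $-\ell'\le C$ on $(-\infty,\log\rho+c_3d]$. In particular, $\log a$ has density at most $C$ on this half-line. Take $c_2=c_3/5$. The density $q$ of $a$ then satisfies
\begin{equation}\label{eq:dens}
nq(s)=-\ell'(\log s)\frac{N(s)}s\ge\frac1{ds}\Big(\frac\rho s\Big)^C\ge\frac{\Gamma^{-C}}r,\qquad\rho\le s\le\Gamma^4r.
\end{equation}
We also have $\PP(|a-s|\ge cs)\ge1/2$ for every $s>0$. For $s\le2\rho$ this follows from the upper bound on the density of $\log a$. For $s>2\rho$ it follows from $\PP(a>\rho)\le D^5/n$. Consequently, if $a'$ is an independent copy of $a$,
\begin{equation}\label{eq:sym}
n\E\big[((a-a')/r)^2\wedge1\big]\ge cD.
\end{equation}

\textbf{Step 4: The density of $S_y'$.} Write $a_i=a_y(X_i)$, let $a_i'$ be independent copies, and let $S=\sum_{i=4}^na_i-np(y)$. The sum $\sum_{i\ge4}[((a_i-a_i')/r)^2\wedge1]$ has mean at least $cD$ by \eqref{eq:sym}, and its variance is at most its mean. Symmetrization and Khintchine's inequality therefore give $\E|S|\ge c\sqrt D\,r\ge4r$. Since $\E[S]\le0$, the negative part satisfies $\E[S_-]\ge2r$.

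Discarding the terms larger than $\rho$ shows that $S_-$ is at most $m+3\rho$ plus the absolute value of a centered sum with variance at most $Dr^2$. Hence $\E[S_-^2]\le C\Gamma^2r^2$, and the Paley--Zygmund inequality gives $\PP(S\le-r)\ge c\Gamma^{-2}$. By Markov's inequality, $S<-\Gamma^4r$ has probability at most $C\Gamma^{-6}$, and more than $\Gamma^5$ terms exceed $\rho$ with probability at most $D^5\Gamma^{-5}\le\Gamma^{-3}$. So the event
\[
\Omega=\big\{-\Gamma^4r\le S\le-r,\ \text{and at most }\Gamma^5\text{ of the terms exceed }\rho\big\}
\]
has probability at least $\Gamma^{-3}$.

Let $B\subset[-r/2,0]$ be Borel. For $3\le i\le n$, consider the event that $S_y'\in B$, that $a_i>\rho$, and that the other $n-3$ terms satisfy $\Omega$. On $\Omega$ we have $B-S\subset[r/2,\Gamma^4r]$. By \eqref{eq:dens}, each of these events thus has probability at least $\Gamma^{-C}|B|/(nr)$. At most $\Gamma^5+1$ of them occur at once, so $\PP(S_y'\in B)\ge\Gamma^{-C}|B|/r$. It follows that $k_y^0(b,b')\ge\Gamma^{-C}bb'/r$ for $b,b'\le r/4$. Monotonicity of $k_y^0$ completes the proof.
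\end{proof}

In both regimes, $k_y+2e_y\ge0$ on $[0,1]^2$ for every $y\in\cY$. Hence, if $W\subset\cY$ consists of $\Gamma$-curved points, \eqref{eq:err} gives
\begin{equation}\label{eq:Jlower}
J(x,x')+1\ge\frac n\Gamma\int_W\frac{(a_y(x)\wedge r_y)(a_y(x')\wedge r_y)}{r_y}\dd y.
\end{equation}

\subsection{An Information Inequality}

The next lemma is the source of the exponential gain. In its statement and proof, $(X,Y)$ denotes a general pair of random vectors in $\R^d$.

\begin{lemma}[Two posterior samples share linear information]\label{lem:info}
For each $M\ge1$ there is $c_M>0$ with the following property. Let $W$ be a bounded set with $|W|\le e^{Md}$, partitioned into at most $e^{Md}$ Borel cells $W_j$. Suppose that $Y\in W$ and that $(X,Y)$ has a density of the form
\[
g_j(x)\,w(y)\,\varphi(x-y),\qquad y\in W_j,
\]
where $g_j,w\ge0$ and $g_j(x)w(y)\le e^{Md}$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $I(X;X')\ge c_Md$.
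\end{lemma}

\begin{proof}
We show that $\mu(Y):=\E[X|Y]$ has large entropy, and that it can be estimated accurately from boundedly many observations, each carrying information at most $I(X;X')$.

The hypotheses give $\ent(X,Y)\ge-Md$ and $|\ent(Y)|\le Md$, so $\ent(X|Y)\ge-2Md$. They also give $\E[e^{\|X-Y\|^2/4}]\le e^{2Md}2^{d/2}$. Hence $\E\|X-Y\|^2\le Kd$ with $K=8M+2$.

\textbf{Step 1: Entropy.} On a cell of positive probability, $g_j$ is bounded, and $\mu$ is the gradient of the smooth, strictly convex function $y\mapsto\log\int g_j(x)e^{x\cdot y-\|x\|^2/2}\dd x$. So $\mu$ is injective on the cell, with Jacobian matrix $\Cov(X|Y=y)$. Let $G$ be the index of the cell that contains $Y$. By a change of variables and the maximum entropy property of Gaussians,
\begin{align*}
\ent(\mu(Y))\ge\ent(\mu(Y)|G)&=\ent(Y|G)+\E\big[\log\det\Cov(X|Y)\big]\\
&\ge-2Md+2\ent(X|Y)-d\log(2\pi e)\ge-(6M+3)d.
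\end{align*}
Hence there is $\eta>0$, depending only on $M$, such that any random vector $\hat\mu$ with $\E\|\hat\mu-\mu(Y)\|^2\le\eta d$ satisfies Shannon's lower bound in the form
\begin{equation}\label{eq:shannon}
I(Y;\hat\mu)\ge\ent(\mu(Y))-\frac d2\log(2\pi e\eta)\ge d.
\end{equation}

\textbf{Step 2: Estimation.} Consider the stationary Markov chain $Y=Y^0,X^0,Y^1,X^1,\dots$ that alternates between the two conditional laws of $(X,Y)$. Let $Ug=\E[g(X)|Y]$ and $R=U^*U$, so that $0\le R\le1$. These operators act coordinatewise on the identity map $\mathrm{id}$, and $\E[X^j|Y]=UR^j\mathrm{id}$.

For an integer $L$, write $1-(1-t)^L=\sum_{j=1}^L\beta_jt^j$ and put $V=\sum_{j=1}^L\beta_jX^j$. Then $\mu(Y)-\E[V|Y]=U(1-R)^L\mathrm{id}$. Since $t(1-t)^{2L}\le(1-t)/(2L)$ on $[0,1]$,
\[
\E\big\|\mu(Y)-\E[V|Y]\big\|^2\le\frac{\langle\mathrm{id},(1-R)\mathrm{id}\rangle}{2L}=\frac{\E\|X-\mu(Y)\|^2}{2L}\le\frac{Kd}{2L}.
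\]
Since $\sum\beta_j=1$ and $\sum|\beta_j|\le2^L$, we also have $\E\|V-Y\|^2\le4^L(2L+1)^2Kd$. Let $\hat\mu$ be the average of $k$ copies of $V$ that are conditionally independent given $Y$. Choosing first $L$ and then $k$ large in terms of $M$, we obtain $\E\|\hat\mu-\mu(Y)\|^2\le\eta d$.

Now $Y\to X^0\to X^1\to V$ is a Markov chain, and $(X^0,X^1)$ has the law of $(X,X')$. By \eqref{eq:shannon}, conditional independence and data processing,
\[
d\le I(Y;\hat\mu)\le kI(Y;V)\le kI(X;X').\qedhere
\]
\end{proof}

\subsection{Separating the Two Norms}

We apply Lemma \ref{lem:info} twice. The first application is to the original pair $(X,Y)$.

\begin{lemma}[Hilbert--Schmidt norm]\label{lem:HS}
If $\gamma$ is small enough, there is $c_0>0$ such that $\|J\|_\HS\ge e^{c_0d}\zeta$, where $\zeta:=\max\{1,\sqrt n\,e^{-A_0d}\}$.
\end{lemma}

\begin{proof}
Let $a_*=(2\pi e)^{-d/2}$. Call $(x,y)$ typical if $|\log(a_y(x)/a_*)|\le\gamma d$. Since $\log(a_Y(X)/a_*)=(d-\|Z\|^2)/2$, the pair $(X,Y)$ is atypical with probability at most $1/(2\gamma^2d)$. Let $W$ be the set of $y$ such that
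\[
p(y)\ge e^{-A_0d},\qquad\PP\big((X,Y)\text{ is atypical}\,\big|\,Y=y\big)\le d^{-1/2}
\]
and, in the moderate regime, also
\[
np(y)\ge a_*e^{-2\gamma d},\qquad\|y-\E X\|^2\le10(\Lambda+1)d.
\]
In that regime $\log(np(Y)/a_*)$ has mean $\log n-I\ge-\gamma d$. Its variance is at most $d$, because $\Var(\log p(Y))\le d$ for any log-concave density $p$ on $\R^d$ \cite{FMW}. Together with \eqref{eq:ptail} and Markov's inequality, this gives $\PP(Y\in W)\ge1/2$ in both regimes.

We claim that every $y\in W$ is $e^{C\gamma d}$-curved and has $r_y\ge a_*e^{-C\gamma d}$. In the large regime this follows from Lemma \ref{lem:curv}(i) and $r_y\ge1$. In the moderate regime, $\E\|X-y\|^2\le Cd$ gives $\ell(-Cd)\ge-1$. Since $n\ge e^{c_1d}$ and $a\le1$, concavity yields
\begin{equation}\label{eq:slope}
-\ell'(\log s)\ge c\qquad\text{whenever }0<N(s)\le D^5.
\end{equation}
By the definition of $W$,
\begin{equation}\label{eq:typ}
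np(y)/2\le n\E\big[a\,\one_{\{a_*e^{-\gamma d}\le a\le a_*e^{\gamma d}\}}\big].
\end{equation}
Thus $s_1=a_*e^{-\gamma d}$ satisfies $N(s_1)\ge e^{-3\gamma d}/2$. If $r<s_1$, then \eqref{eq:slope} gives $N(s_1)\le D(r/s_1)^c$. In either case $r\ge a_*e^{-C\gamma d}$. If $y\in\cA$, the claim follows from Lemma \ref{lem:curv}(i). Otherwise \eqref{eq:typ} and Lemma \ref{lem:curv}(ii) give
\[
m\le np(y)\le4D^5r+2Da_*e^{\gamma d}\le e^{C\gamma d}r,
\]
and $\alpha\ge c$ by \eqref{eq:slope}. For small $\gamma$, Lemma \ref{lem:curv}(iii) then proves the claim.

For $y\in W$ we have $n/r_y\ge\max\{1/p(y),\sqrt n\}\ge\zeta/p(y)$. If $(x,y)$ is typical, we also have $a_y(x)\wedge r_y\ge e^{-C\gamma d}a_y(x)$. So \eqref{eq:Jlower} gives
\begin{equation}\label{eq:Jq}
J+1\ge e^{-C\gamma d}\zeta\,q_0,\qquad q_0(x,x'):=\int_W\frac{a_y(x)a_y(x')}{p(y)}\one_{\{(x,y),\,(x',y)\text{ typical}\}}\dd y.
\end{equation}

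Apply Lemma \ref{lem:info}, with a single cell, to the law of $(X,Y)$ given $Y\in W$. It gives $I(X;X')\ge cd$, with $c$ independent of $\gamma$. The pair $(X,X')$ has a density $q\le2e^{A_0d}$ with respect to $P\otimes P$. Splitting according to whether both pairs are typical, write $q=(1-\beta)q_1+\beta q_2$ with probability densities $q_1,q_2$. Here $\beta\le2d^{-1/2}$ and $q_1\le4q_0$. By convexity and Jensen's inequality,
\[
cd\le I(X;X')\le\int q\log q\dd(P\otimes P)\le\log\|q_1\|_\HS^2+\beta\log\frac{2e^{A_0d}}\beta.
\]
The last term is $O(\sqrt d)$, so $\|q_0\|_\HS\ge e^{cd}$. Choosing $\gamma$ small in \eqref{eq:Jq} proves the lemma.
\end{proof}

We now fix $\gamma$. The second application of Lemma \ref{lem:info} is to a law built from a top eigenfunction.

\begin{lemma}[Operator norm]\label{lem:op}
We have $n\|H\|_\op\le e^{-cd}\|J\|_\HS$.
\end{lemma}

\begin{proof}
We use Schur's test: a symmetric nonnegative kernel has operator norm at most its largest row integral. The integrand of $H$ is at most $a_y(x)\,[(a_y(x')/r_y)\wedge1]$, and $\int a_y(x)\dd y=1$. By Lemma \ref{lem:curv}(ii), the set $\cY\setminus\cA$ thus contributes at most $2D^5$ to $n\|H\|_\op$.

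Partition $\cA$ into cells by intersecting it with the cubes of a grid of side $\varepsilon\le1$ and with the sets $\{2^j\le r_y<2^{j+1}\}$. By \eqref{eq:cover} and Lemma \ref{lem:curv}(i), there are at most $Cd\,\varepsilon^{-d}e^{3Ad}$ cells. For $y\in\cA$, define the closed set
\[
E_y=\{x:a_{y'}(x)\le r_{y'}\text{ for all }y'\text{ in the cell of }y\},
\]
which depends only on the cell. If $x\notin E_y$, some $y'$ in the cell has $a_{y'}(x)>r_{y'}\ge e^{-Cd}$. Then $\|x-y'\|\le C\sqrt d$, and so $a_y(x)\ge e^{-C\varepsilon d}r_y/2$. By \eqref{eq:r},
\[
n\E\big[((a_y(X)/r_y)\wedge1)\one_{\{X\notin E_y\}}\big]\le2De^{C\varepsilon d}.
\]
As a quadratic form, a positive semidefinite kernel is at most twice the sum of its restrictions to $E_y\times E_y$ and $E_y^c\times E_y^c$. We apply this for each $y$ and use Schur's test on the second part. This gives
\begin{equation}\label{eq:HT}
n\|H\|_\op\le2D^5+4De^{C\varepsilon d}+2\|T\|_\op,\qquad T(x,x'):=n\int_\cA\frac{a_y(x)a_y(x')}{r_y}\one_{\{x,x'\in E_y\}}\dd y.
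\end{equation}
Fix $\varepsilon$ so that $C\varepsilon\le c_0/2$. By Lemma \ref{lem:HS}, the first two terms are at most $e^{-cd}\|J\|_\HS$. So is $\lambda:=\|T\|_\op$, unless $\lambda>\sqrt n\,e^{-A_0d}$. Assume this last inequality.

Let
\[
B(x,y)=\sqrt{\frac n{\lambda r_y}}\,\varphi(x-y)\one_{\{y\in\cA,\ x\in E_y\}},
\]
viewed as an operator from $L^2(\R^d)$ to $L^2(P)$. Then $BB^*=T/\lambda$, and $B(x,y)\le e^{Cd}\varphi(x-y)$ by Lemma \ref{lem:curv}(i). The kernel $T$ is bounded, nonnegative and positive semidefinite. It therefore has a unit eigenfunction $u\ge0$ with eigenvalue $\lambda$. Put $v=B^*u\ge0$. Then $v$ has unit norm and $u=Bv$, and both functions are bounded by $e^{Cd}$ by the Cauchy--Schwarz inequality.

Consequently $f(x)u(x)B(x,y)v(y)$ is a probability density with marginals $fu^2$ and $v^2$. It satisfies the hypotheses of Lemma \ref{lem:info}, with $M$ depending only on $\Lambda$. Under this law, the density of $(X,X')$ with respect to the product of its marginals is at most $T(x,x')/(\lambda u(x)u(x'))$. By Lemma \ref{lem:info} and Jensen's inequality,
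\[
cd\le I(X;X')\le\log\frac{\|T\|_\HS^2}{\lambda^2}.
\]
Finally, $a_y\le r_y$ on $E_y$, so \eqref{eq:Jlower} and Lemma \ref{lem:curv}(i) give $T\le D^C(J+1)$. Hence $\lambda\le e^{-cd}\|J\|_\HS$, and \eqref{eq:HT} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

The function $\E[\tilde F|X_1=x,X_2=x']$ equals $J(x,x')/n$ plus functions of a single variable. So the second-order kernel in the Hoeffding decomposition of $\tilde F$ is $J/n$, centered in each variable. This centering reduces $\|J\|_\HS^2$ by at most $2\|J\|_\op^2$. Since $|J|\le CnH$, Lemma \ref{lem:op} gives $\|J\|_\op\le Ce^{-cd}\|J\|_\HS$. By orthogonality of the decomposition and Lemma \ref{lem:HS},
\begin{equation}\label{eq:varlower}
\Var(\tilde F)\ge\binom n2\frac{\|J\|_\HS^2-2\|J\|_\op^2}{n^2}\ge\frac{\|J\|_\HS^2}5\ge\frac{e^{2c_0d}\zeta^2}5.
\end{equation}
As $\log(n+1)\le Cd+2\log\zeta$, we conclude that
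\[
n\|H\|_\op+\log(n+1)\le e^{-cd}\sqrt{\Var(\tilde F)}.
\]
By $|\psi_r'|\le C$ and \eqref{eq:second}, Theorem \ref{thm:normal} applies to $\tilde F/C$ with the kernel $H$. Thus $\dK(\tilde F)\le e^{-cd}$.

By \eqref{eq:proxy} and \eqref{eq:varlower}, $\Var(F-\tilde F)\le e^{-cd}\Var(\tilde F)$. The standardized versions of $F$ and $\tilde F$ therefore differ by at most $e^{-cd}$ in $L^2$. Chebyshev's inequality and the Lipschitz continuity of $\Phi$ give \eqref{eq:main}. The lower bound in \eqref{eq:var} also follows from \eqref{eq:varlower}. The upper bound holds because changing one observation changes $\gtv(P_n,P)$ by at most $1/n$ \cite[Corollary 3.2]{BLM}. \qed

\subsection{Proof of Lemma \ref{lem:examples}}

By the slicing theorem \cite{KL}, a log-concave density on $\R^d$ with identity covariance is bounded by $K_0^d$ for a universal constant $K_0$. This gives the first claim. For the second, let $\eta=1/(2K+8\sigma^2)$. Then $\eta\|Y\|^2\le\|X\|^2/K+\|Z\|^2/4$, and the Cauchy--Schwarz inequality gives
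\[
\Big(\int\sqrt{P*\varphi_\sigma}\Big)^2\le(\pi/\eta)^{d/2}\,\E\big[e^{\eta\|Y\|^2}\big]\le(2\pi/\eta)^{d/2}e^{Kd}.
\]
This is the bound required in (b). \qed

\subsection{Proof of Proposition \ref{prop:threshold}}

Take $\sigma=1$ and let $\imath=\log(a_Y(X)/p(Y))$. Its mean is $I$, and by \cite{FMW} its variance is at most $(\sqrt{d/2}+\sqrt d)^2\le3d$. Hence $\PP(|\imath-I|>s/2)\le12d/s^2$. By subadditivity of $t\mapsto t\wedge np(y)$,
\[
1-\E\big[\gtv(P_n,P)\big]=\frac1n\int\E\Big[\Big(\sum_ia_y(X_i)\Big)\wedge np(y)\Big]\dd y\le\E\big[1\wedge ne^{-\imath}\big].
\]
This gives the first claim. For the second, split $a_y(X_i)$ according to whether it exceeds $e^{I+s/2}p(y)$. Bound the centered sum of the large parts by the triangle inequality, and that of the small parts by its standard deviation. This yields $\E[\gtv(P_n,P)]\le\PP(\imath>I+s/2)+\frac12\sqrt{e^{I+s/2}/n}$. \qed

\subsection{Proof of Corollary \ref{cor:limit}}

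With $\sigma=1$, we have $\int\sqrt{\Var(a_y(X))}\dd y\le\int\sqrt p<\infty$. Under this condition, \cite[Theorem 1]{GK} gives \eqref{eq:GK} and shows that $\sqrt n\,\gtv(P_n,P)$ has bounded mean. Its deviations from the mean are uniformly sub-Gaussian by the bounded differences inequality. Hence its first two moments converge, and the limiting variance is positive by \eqref{eq:var}. Now let $n\to\infty$ in \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:chi}}

Put $q=1/(1+\sigma^2)$ and $\beta=1/(2+\sigma^2)$. We have $1+\gchi(P_n\|P)=n^{-2}\sum_{i,j}M(X_i,X_j)$, where
\[
M(x,x')=\int\frac{\varphi_\sigma(y-x)\varphi_\sigma(y-x')}{P*\varphi_\sigma(y)}\dd y.
\]
This is the density, with respect to $P\otimes P$, of a pair of standard Gaussian vectors with correlation $q$. Hence $M(x,x)=(1-q^2)^{-d/2}e^{\beta\|x\|^2}$, $\E[M(x,X_2)]=1$ and $\E[M(X_1,X_2)^2]=(1-q^2)^{-d}$. It follows that
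\[
(1-q^2)^{d/2}n^2\gchi(P_n\|P)=\sum_{i=1}^ne^{\beta\|X_i\|^2}+U+\text{constant},\qquad\E[U^2]\le2n^2.
\]

Define $t_d$ by $n\PP(\|X\|^2>t_d)=1$. By Cram\'er's theorem, $t_d/d\to u=u(R)$. The function $u\mapsto\beta u-(u-1-\log u)/2$ is concave, is positive at $1$, and tends to $-\infty$. So $R_\sigma$ is well defined, and $R<R_\sigma$ means that $\beta u>R$. Hence $e^{-\beta t_d}U\to0$ in $L^2$.

The density of $\|X\|^2$ is log-concave for $d\ge2$. For each fixed $s$, its logarithmic derivative at $t_d+s$ tends to $-(1-1/u)/2=-\alpha\beta$. It follows that $\xi=e^{\beta(\|X\|^2-t_d)}$ satisfies $n\PP(\xi>x)\to x^{-\alpha}$ for every $x>0$. Log-concavity of the tail function also gives $n\PP(\xi>x)\le x^{-\alpha_d}$ for all $x>0$, with $\alpha_d\to\alpha<2$. Therefore
\[
\lim_{\varepsilon\to0}\limsup_{d\to\infty}n\E\big[\xi^2\one_{\{\xi\le\varepsilon\}}\big]=0.
\]
By the classical convergence criterion for triangular arrays \cite[Chapter IV]{Petrov}, a suitably centered sum of $n$ independent copies of $\xi$ converges to an infinitely divisible law with no Gaussian part and L\'evy measure $\alpha x^{-\alpha-1}\dd x$ on $(0,\infty)$. This law is stable of index $\alpha$. \qed

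\appendices
\section{Normal Approximation from Pair Interactions}

We use two published inequalities, in which $C$ is universal. The first is the Heyde--Brown bound \cite{HeydeBrown,Haeusler}: martingale differences $\xi_1,\dots,\xi_n$ with respect to a filtration $(\mathcal F_i)$ satisfy
\begin{equation}\label{eq:HB}
\sup_t\Big|\PP\Big(\sum_i\xi_i\le t\Big)-\Phi(t)\Big|\le C\Big(\sum_i\E[\xi_i^4]+\E\Big|\sum_i\E[\xi_i^2|\mathcal F_{i-1}]-1\Big|^2\Big)^{1/5}.
\end{equation}
The second is Rudelson's inequality \cite{Rudelson}: for vectors $z_1,\dots,z_n$ in a Hilbert space and independent uniform signs $\epsilon_j$,
\begin{equation}\label{eq:rud}
\E\Big\|\sum_j\epsilon_jz_j\otimes z_j\Big\|_\op\le C\sqrt{\log(n+1)}\,\max_j\|z_j\|\,\Big\|\sum_jz_j\otimes z_j\Big\|_\op^{1/2}.
\end{equation}

\begin{theorem}\label{thm:normal}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$, and let $F=F(X_1,\dots,X_n)$ have variance $s^2>0$. Suppose that changing one argument changes $F$ by at most $1$. Let $H$ be a measurable, nonnegative, positive semidefinite kernel with $H(x,x)\le1$. Suppose that for all $i\ne j$ one can write $F=F_1+F_2+F_3$ with bounded measurable terms, where $F_1$ does not depend on $x_i$, $F_2$ does not depend on $x_j$, and $|F_3|\le H(x_i,x_j)$. Then, for a universal constant $C$,
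\[
\dK(F)\le C\Big(\frac{n\|H\|_\op+\log(n+1)}s\Big)^{2/5}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Write the Doob martingale differences of $F$ as $\xi_i=g_i(X_i)$, where $g_i$ is an $\mathcal F_{i-1}$-measurable function with $P$-mean zero and $|g_i|\le1$. Put $V^2=\sum_i\|g_i\|_{L^2(P)}^2$, so that $\E[V^2]=s^2$. We first bound the variance of $V$.

Replace $X_j$ by an independent copy $X_j'$, and denote the resulting quantities by $g_i^{(j)}$ and $V^{(j)}$. For $i\le j$ we have $g_i^{(j)}=g_i$. For $i>j$, the difference $g_i-g_i^{(j)}$ is a constant plus a function bounded in absolute value by $H(\cdot,X_j)+H(\cdot,X_j')$. On $\{V>0\}$, let $w=\sum_i|g_i|/V$. Then $\|w\|_{L^2(P)}^2\le n$. By the Cauchy--Schwarz inequality, and because $g_i$ has mean zero,
\[
V-V^{(j)}\le\frac1V\sum_i\big\langle g_i,g_i-g_i^{(j)}\big\rangle\le\langle w,z_j\rangle+\langle w,z_j'\rangle,
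\]
where $z_j=H(\cdot,X_j)$ and $z_j'=H(\cdot,X_j')$. The function $w$ does not depend on the index $j$. The Efron--Stein inequality therefore gives
\[
\Var(V)\le\sum_j\E\big[(V-V^{(j)})_+^2\big]\le4nK,\qquad K:=\E\Big\|\sum_jz_j\otimes z_j\Big\|_\op.
\]

Positive semidefiniteness gives $(Hg)(x)^2\le H(x,x)\langle g,Hg\rangle$ for $g\in L^2(P)$. Hence $\|z_j\|_{L^2(P)}^2\le\|H\|_\op$. Also, $\E[z_j\otimes z_j]$ is the square of the operator $H$. By symmetrization and \eqref{eq:rud},
\[
K\le n\|H\|_\op^2+C\sqrt{K\|H\|_\op\log(n+1)}.
\]
Thus $\Var(V)\le CL^2$, where $L=n\|H\|_\op+\log(n+1)$. Since $\E[V^2]=s^2$, we obtain $\E[(V-s)^2]\le2\Var(V)\le CL^2$.

Now stop the martingale: let $\bar\xi_i=\xi_i$ if $\sum_{k\le i}\|g_k\|_{L^2(P)}^2\le2s^2$, and let $\bar\xi_i=0$ otherwise. These are martingale differences, and $\sum_i\E[\bar\xi_i^4]\le s^2$. The sum $\bar V^2$ of their conditional variances is at most $2s^2$, and it equals $V^2$ when $V^2\le2s^2$. Hence $|\bar V^2-s^2|\le3s|V-s|$. Moreover, $\sum_i\bar\xi_i=F-\E[F]$ outside the event $\{V^2>2s^2\}$, which has probability at most $CL^2/s^2$. Applying \eqref{eq:HB} to $\bar\xi_i/s$ gives
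\[
\dK(F)\le C(L^2/s^2)^{1/5}+CL^2/s^2.
\]
Since $\dK(F)\le1$, the theorem follows.
\end{proof}

\end{document}
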